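# One Product per Doubling of Precision: Optimal Matrix Sign Circuits and Their Application to the Polar Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial methods for the matrix sign function and the polar factor spend most of their time on matrix products. Amsel, Persson, Musco and Gower showed that their Polar Express iteration is optimal among compositions of odd polynomials of prescribed degrees. We consider all polynomial circuits, and we let the spectral lower bound $\ell$ and the error $\varepsilon$ tend to zero together. We prove that the sign function takes
$$\log_2(1/\ell)+\log_2\log_2(1/\varepsilon)+O(1)$$
products, uniformly for $1\le\log_2(1/\varepsilon)\le(\log_2(1/\ell))^{0.99}$. For errors as small as any fixed power of $\ell$, the formula holds with remainder $O(\log\log\log(1/\ell))$. The same two terms, with a larger remainder of lower order, give the cost of the polar factor of a rectangular matrix. The proof arranges for a single sequence of squarings to do two jobs in different parts of the spectrum. All results are in exact arithmetic.

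## 1 Introduction

The Muon optimizer (Jordan et al., 2024) has renewed interest in computing the polar factor using only matrix products and linear combinations. If $M=U\Sigma V^{\mathsf T}$ is a reduced singular value decomposition, then $\operatorname{polar}(M)=UV^{\mathsf T}$. For symmetric $M$ this is the matrix sign function. Suppose that the singular values lie in $[\ell,1]$ and that we want spectral norm error at most $\varepsilon$. Throughout, logarithms are to base two and
$$L=\log(1/\ell),\qquad N=\log(1/\varepsilon).$$
We ask how the number of products depends on both $L$ and $N$.

### 1.1 The Polar Express Method

Amsel et al. (2025, Theorem 3.1) study compositions $p_T\circ\dots\circ p_1$ of odd polynomials of degree at most $d$. They prove that a greedy choice of each $p_t$ minimizes the final error. Their recommended quintic method uses three products per step. By the degree bound (2) below, it needs at least
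$$\frac{3}{\log 5}\,(L+\log N-2)\ \ge\ 1.29\,(L+\log N-2)\tag{1}$$
products. Every other fixed odd degree $d\ge3$ also loses a constant factor, since a step costs at least $\lceil\log d\rceil>\log d$ products.

### 1.2 Counting Matrix Products

A method need not be such a composition: it may reuse anything it has computed. Finding the best approximation to the sign function with $m$ products is posed as an open problem in Amsel et al. (2026, Section 6.3). Rubensson, Jarlebring and Lorentzon (2026) and Du and Su (2026) obtain practical savings from richer evaluation schemes.

The usual iterations first reduce the condition number and then refine the accuracy. In the second phase, doubling the number of correct bits costs two products with cubic Newton–Schulz, about $1.89$ with quintics, and about $1.39$ with the scheme of Rubensson et al. Degree considerations force only one. Appendix A discusses earlier work further.

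### 1.3 Contributions

We show that one product per doubling is the true price, down to errors polynomial in $\ell$, and that it can be paid together with the optimal price $L$ for conditioning (Theorem 3.1). The main content is the sharp accuracy term $\log N$, with a remainder that is uniform in $\varepsilon$. For $N\le L^{1-\eta}$, our count for the sign function is within an additive constant of that of every competing circuit. In this range, we thereby determine the best error attainable with $m$ products up to a constant in the exponent (Corollary 3.3).

**Notation.** We write $\|f\|=\max_{[-1,1]}|f|$, and $x$ always lies in $[-1,1]$. The Chebyshev polynomial of degree $d$ is $T_d$. We put $w_\rho(x)=\min(1,\rho/|x|)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

## 2 Approximations by Circuits

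A *circuit* starts from $1$ and $x$. Each step multiplies two real linear combinations of polynomials already computed, and the output is another such combination. Only the multiplications are counted. Let $m(\ell,\varepsilon)$ be the least number of products in a circuit whose output satisfies
$$|p(x)-\operatorname{sign}(x)|\le\varepsilon\qquad(\ell\le|x|\le1).$$
Such a circuit approximates the sign of every symmetric matrix with singular values in $[\ell,1]$.

A *parity circuit* is one in which every factor is even or odd and the output is odd. It runs directly on a rectangular matrix. Represent $h(x^2)$ by $h(M^{\mathsf T}M)$ and $xh(x^2)$ by $Mh(M^{\mathsf T}M)$. Each step is then one matrix product, and the output is $Up(\Sigma)V^{\mathsf T}$. Polar Express is a parity circuit. We write $m^{\rm odd}(\ell,\varepsilon)$ for the minimum over this class. A general circuit also yields $\operatorname{polar}(M)$, as an off-diagonal block, when run on the larger matrix $\left(\begin{smallmatrix}0&M\\M^{\mathsf T}&0\end{smallmatrix}\right)$.

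The following lower bound is classical. Let $\ell\le1/2$, and let $p$ have degree at most $D$ and error at most $\varepsilon<1$. We may replace $p$ by its odd part. Then $1-p(x)^2/(1+\varepsilon^2)$ is a polynomial of degree at most $D$ in $y=x^2$. It equals $1$ at $y=0$ and has modulus at most $2\varepsilon/(1+\varepsilon^2)$ on $[\ell^2,1]$. Chebyshev's extremal inequality gives
$$\frac{\varepsilon^{-1}+\varepsilon}{2}\le T_D\Big(\frac{1+\ell^2}{1-\ell^2}\Big)=\frac{z^D+z^{-D}}2,\qquad z=\frac{1+\ell}{1-\ell}.$$
Hence
$$N\le D\log z\le4\ell D.\tag{2}$$
A circuit with $m$ products has degree at most $2^m$, so $m\ge L+\log N-2$.

## 3 The Method

### 3.1 The degree bound is nearly attained

A circuit with $m$ products has only $O(m^2)$ parameters. Even so, it can nearly match the best polynomial of degree $2^m$. The proof is in Appendix B.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for $L\ge4$ and $1\le N\le L$,*
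$$L+\log N-2\ \le\ m(\ell,\varepsilon)\ \le\ L+\log N+C\Big(1+\log\frac{\log(2L)}{\log(2L/N)}\Big),\tag{3}$$
$$L+\log N-2\ \le\ m^{\rm odd}(\ell,\varepsilon)\ \le\ L+\log N+C\Big(1+\frac{\log N}{\log\log L}\Big).\tag{4}$$

**Remark 3.2** (What about smaller errors?)**.** For $N>L$, appending cubic Newton–Schulz steps costs $2\log(N/L)+O(1)$ further products. We do not determine the coefficient of $\log N$ when $\ell$ is fixed and $\varepsilon\to0$.

Let $\varepsilon_m(\ell)$ be the infimum of the errors of circuits with $m$ products. The following consequences are proved in Appendix C.

**Corollary 3.3.** *Fix $\eta\in(0,1)$ and $A>0$, and let $\ell\to0$.*

1. *Uniformly for $1\le N\le L^{1-\eta}$, we have $m(\ell,\varepsilon)=L+\log N+O_\eta(1)$.*
2. *There is $C_\eta$ such that, whenever $C_\eta\le\ell2^m\le L^{1-\eta}$,*
$$2^{-4\ell2^m}\le\varepsilon_m(\ell)\le2^{-\ell2^m/C_\eta}.$$
3. *We have $m(\ell,\ell^A)=L+\log L+O_A(\log\log L)$ and $m^{\rm odd}(\ell,\ell^A)=L+(1+o(1))\log L$.*

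### 3.2 Sharing the squarings

To come within an additive constant of (2), almost every product must double the degree, and that degree must be put to use near $x=0$. Three ingredients make this possible.

**A coarse approximation.** We perturb the Chebyshev doubling map by an average of earlier iterates. With $K+O(1)$ products, this gives a crude sign approximation for $|x|\ge2^{-K}$ and a bump of width about $2^{-K}$.

**Local polynomials.** Powers of a bump lead to a *window* $W$, which is almost $1$ near the origin and decays quickly outside a width $\rho$. Inside the window, every bounded even polynomial of degree at most $cL/\rho$ is nearly a linear combination of the first products in the circuit. We can therefore insert a sign approximation of near-optimal degree there at constant cost.

**One recurrence with two uses.** Outside the window, the crude approximation must still be refined, and we cannot afford separate products for this. Consider
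$$z_{i+1}=1-W-z_i^2 .$$
Inside the window this is repeated squaring up to sign, which we use to build a narrower window. Outside it is $z\mapsto1-z^2$, whose second iterate converges quadratically to $0$ and to $1$. In between, it preserves $[-1,1]$. So the products that narrow the window also refine the approximation outside it.

### 3.3 Finite precision considerations

Our constants are very large, some linear combinations involve heavy cancellation, and the circuit may store $O(L)$ matrices. We make no claim about numerical stability or about speed at the parameters used in Muon.

### 3.4 The algorithm

All coefficients depend only on $\ell$ and $\varepsilon$. The circuit has four stages.

1. Compute a coarse approximation and a bump (Lemma B.2).
2. Turn the bump into a window (Lemma B.4).
3. In a few rounds, narrow the window while refining the approximation (Lemma B.7).
4. Insert a last local approximation (Lemma B.6) and finish with Newton–Schulz steps.

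## A Related Work

**Optimal degree.** Eremenko and Yuditskii (2007) found the asymptotic error of the best polynomial of a given degree. Degree $O(N/\ell)$ suffices uniformly (Low and Chuang, 2017; Gilyén et al., 2019). Evaluating such a polynomial by the method of Paterson and Stockmeyer (1973) takes $O(\sqrt{N/\ell})$ products.

**Compositions.** Cheon et al. (2020) obtain the optimal order $\Theta(L)+\Theta(\log N)$. Scaled and minimax iterations improve the constants (Rubensson, 2011; Chen and Chow, 2014; Lee et al., 2021; Amsel et al., 2025; Grishina et al., 2025).

**Richer schemes.** The closest work is that of Rubensson et al. (2026) and Du and Su (2026). The former compose polynomials of degree eight at three products each; their final phase has order $20$ per six products. The latter compose short circuits, found numerically, that combine squarings with earlier iterates. Hu et al. (2026) fit linear combinations of selected matrix powers. We know of no bound for these methods that matches (2) in both parameters.

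**Borrowed ingredients.** Two steps of $z\mapsto1-z^2$ are two steps of Niklasson's (2002) purification. We also use McWeeny's (1960) cubic, maximally flat filters (Herrmann, 1971), and the polynomial Padé iterations (Kenney and Laub, 1991). Lemma B.3 and the second case of Lemma B.7 are forms of Richardson extrapolation.

## B Proof of Theorem 3.1

Only the upper bounds remain. If $L$ is bounded, then so is $N$, and a bounded number of Newton–Schulz steps suffices. We therefore assume that $L$ exceeds an absolute constant, chosen after all the others. Let $n$ be the power of two in $(L/32,L/16]$, and put
$$k_0=n/2-1,\qquad \mathcal F=\operatorname{span}\{1,T_2,T_4,\dots,T_{2^{k_0}}\}.$$
The identity $T_{2d}=2T_d^2-1$ computes this basis with $k_0$ products.

We say that $S$ has *accuracy* $a>0$ on a set if $\|S\|\le1$ and, on that set, $xS(x)>0$ and $1-S(x)^2\le2^{-a}$. This implies $|S-\operatorname{sign}|\le2^{-a}$ there. We use two known facts.

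**(F1)** Let $h_j(u)=\sum_{r\le j}\binom{2r}{r}(u/4)^r$ and $P_j(s)=s\,h_j(1-s^2)$. If $S$ has accuracy $a$, then $P_j(S)$ has accuracy $(j+1)a$. Indeed, $h_j$ truncates the positive series for $(1-u)^{-1/2}$, so $1-u^{j+1}\le(1-u)h_j(u)^2\le1$ on $[0,1]$. The map $P_1$ is cubic Newton–Schulz and costs two products.

**(F2)** For $a\ge1$ and $0<\delta\le1$, some odd polynomial of degree at most $C_2a/\delta$ has accuracy $a$ on $|x|\ge\delta$ (Gilyén et al., 2019, Lemma 25 of the full version).

### B.1 The coarse approximation

**Lemma B.1.** *There is a constant $C_*$ with the following property. Put $\beta_k=2^{-C_*\log^2(k+4)}$. For every $k\ge1$ there are polynomials $R_k,H_k$, computed together from $u$ with $k$ products, such that on $[0,1]$*
$$\max(0,1-4^ku)\le R_k(u)\le\min\Big(1,\frac{C}{4^ku}\Big),\qquad c\min(2^k\sqrt u,\beta_k)\le\sqrt u\,H_k(u)\le1 .$$

*Proof.* Put $\eta_j=(k-j+4)^{-2}$ for $0\le j<k$. These numbers increase, are at most $1/25$, and have sum below $1/4$. We describe a fixed set of weights by means of random indices. Let $I_0=-1$. Let $I_{j+1}$ equal $j$ with probability $\eta_j$, and otherwise the maximum of two independent copies of $I_j$. Define
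$$r_{-1}=1,\qquad r_0=1-u,\qquad \alpha_j=\mathbb E\,r_{I_j},\qquad r_{j+1}=(2r_j-\alpha_{j+1})^2 .$$
Since $I_j<j$, each step costs one product. Fix $u\in[0,1]$.

*Step 1: $0\le r_j\le\alpha_j^2\le1$ and $r_j\le\alpha_{j+1}$.*

The first claim holds for $j=0$. Suppose it holds up to $j$. For independent copies $I,I'$ of $I_j$ we have $r_{\max(I,I')}\ge r_Ir_{I'}$. Thus
$$1\ge\alpha_{j+1}\ge\eta_jr_j+(1-\eta_j)\alpha_j^2\ge r_j .$$
It follows that $|2r_j-\alpha_{j+1}|\le\alpha_{j+1}$, which completes the induction.

*Step 2: The quantity $e_j=1-r_j$ initially grows like $4^ju$.*

We have $e_{j+1}=y(2-y)$, where $y=2e_j-(1-\alpha_{j+1})\in[e_j,2e_j]$. Hence $e_j\le4^ju$ for all $j$. Let $s$ be the first index with $e_s>1/8$, or $s=k$ if there is none. We claim that
$$e_{j+1}\ge4e_j\big(1-\tfrac32\eta_j\big)(1-e_j)\ge3e_j\qquad(0\le j<s).$$
For $0\le i\le j$ we have $\Pr(I_{j+1}=i)\le2^{j-i}\eta_i$, and inductively $e_i\le3^{i-j}e_j$. Since $e_{-1}=0$, this gives $1-\alpha_{j+1}\le3\eta_je_j$, and the claim follows.

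Consequently $\sum_{j<s}e_j\le3/16$ and $1\ge e_s\ge(1-\frac38-\frac3{16})4^su$. In particular,
$$4^su\le4.\tag{5}$$

*Step 3: Soon after time $s$, the iterates are small.*

Put $t=k-s$. Suppose $t\ge1$, and write $\eta=\eta_s=(t+4)^{-2}$. For $i<j$,
$$\Pr(I_{j+1}\le i)=(1-\eta_j)\Pr(I_j\le i)^2.\tag{6}$$
The ratio $\Pr(I_j<s)/\Pr(I_j\le s)$ equals $1-\eta$ at $j=s+1$ and is squared at every later step. Since $r_s<7/8$, we get $\mathbb E[r_{I_j}\mid I_j\le s]\le1-\eta/8$ for $j>s$. By induction, $r_j\le\alpha_j\le1-\eta/8$ for all $j>s$.

Let $\tau=4^{-t}\eta/32$. For $i\ge s$ and $j\ge i+2$, equation (6) gives $\Pr(I_j\le i)\le(1-\eta)^{2^{j-i-2}}$. This is at most $\tau$ once $j>i+D$, for an integer $D=O(\log(t+4))$.

Now suppose that $r_j\le\mu$ for all $j>i$, where $i\ge s$ and $4^{-t}\le\mu\le1-\eta/8$. Then $\mu^{3/4}-\mu\ge\tau$, so
$$r_j\le\alpha_j^2\le(\mu+\tau)^2\le\mu^{3/2}\qquad(j>i+D).$$
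Starting from $\mu=1-\eta/8$, we reach $4^{-t}$ after $O(\log(t+4))$ repetitions. Thus, for a fixed constant $C_*$,
$$r_j\le4^{-t}\quad\text{for } s+\Delta(t)<j\le k,\qquad\text{where }\Delta(t)=\tfrac12C_*\log^2(t+4).\tag{7}$$

*Step 4: The outputs.*

Put $R_k=r_k$ and $H=1+\sum_{j=0}^k2^{j-2\Delta(k-j)}r_j$. We first show that $4^kuR_k$ and $\sqrt uH$ are bounded.

If $t$ is bounded by an absolute constant, this follows from (5). Otherwise we may assume $\Delta(t)<t/2$ and $\Delta(t)\le2\Delta(t/2)$. Then (5) and (7) give $4^kuR_k\le4$. Split the sum defining $H$ into three parts.

- The terms with $j\le s$ total at most $2^{s+1}$.
- The terms with $s<j\le s+\Delta(t)$ have $2\Delta(k-j)\ge\Delta(t)$, so they total at most $2^{s+1}$.
- By (7), the other terms total at most $2^{k+1}4^{-t}\le2^{s+1}$.

Hence $\sqrt uH\le C$ by (5), and we set $H_k=H/C$.

The lower bound on $R_k$ follows from Steps 1 and 2. For $H$, the constant term suffices if $u>1/2$. Otherwise take the largest $j\le k$ with $4^ju\le1/2$. Then $r_j\ge1/2$, and either $j=k$ or $2^j\sqrt u\ge8^{-1/2}$. The $j$th term gives the required bound. ∎

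A *bump of width $\sigma$* is an even polynomial $B$ with
$$B(0)=1,\qquad0\le B\le w_\sigma^2,\qquad\deg B\le C_0/\sigma.$$
The constant $C_0\ge6$ is fixed by the next proof.

**Lemma B.2.** *For every integer $K\in[L/2,2L]$, a parity circuit with $K+O(1)$ products computes the basis of $\mathcal F$, a bump of width $C2^{-K}$, and an odd polynomial $S$ with $\|S\|\le1$ and*
$$\operatorname{sign}(x)S(x)\ge c\min\big(2^K|x|,(\log L)^{-1/4}\big).$$

*Proof.* Say that a pair $(S,B)$, with $S$ odd and $B$ even, has type $(\rho,\beta)$ if
$$\|S\|\le1,\quad \operatorname{sign}(x)S\ge c\min(|x|/\rho,\beta),\quad B(0)=1,\quad0\le B\le\min(1,C\rho/|x|).$$
The constants here will change only a bounded number of times.

Let $u=(1-T_{2^{k_0}})/4+x^2/2$, which takes values in $[0,1]$. Since $T_{2^{k_0}}(\sin\theta)=\cos(2^{k_0}\theta)$,
$$c\min(4^{k_0}x^2,4^{-k_0})\le u\le C4^{k_0}x^2.$$
Put $B=R_{3k_0}(u)$ and $\rho_1=2^{-4k_0}$. Lemma B.1 gives $0\le B\le1$ and
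$$1-Cx^2/\rho_1^2\le B\le C\max(\rho_1^2/x^2,\rho_1).$$
With $S=cx(1+B/\rho_1)$, we obtain a pair of type $(\rho_1,\rho_1)$ using $4k_0+O(1)$ products.

Given a pair of type $(\rho,\beta)$ and an integer $k\ge2\log(1/\beta)$, form
$$S'=S\,H_k(S^2),\qquad B'=B\,R_k(S^2).$$
This costs $k+3$ products, and the new pair has type $(2^{-k}\rho,\beta_k)$. The bounds on $S'$ are immediate from Lemma B.1. The bound on $B'$ follows from $R_k(S^2)\le C2^{-k}\max(1,\rho/|x|)$.

Apply this step with $k=k_1,k_2,k_3$ in turn, where
$$k_2=\lceil2\log(1/\beta_{\lceil2L\rceil})\rceil,\qquad k_3=\lceil2\log(1/\beta_{k_2})\rceil,\qquad k_1=K-4k_0-k_2-k_3.$$
This is allowed because $8k_0\le k_1\le2L$. The result has type $(2^{-K},\beta_{k_3})$, and
$$\beta_{k_3}=2^{-O((\log\log\log L)^2)}\ge(\log L)^{-1/4}.$$
Finally, square $B$. The square has been computed with $K+O(1)$ products, so its degree is $O(2^K)$. It is the required bump. ∎

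### B.2 Local polynomials and windows

From here on, all widths are assumed to lie in $[2^{-2L},2^{-L/2}]$. We verify this in Section B.4. The basis of $\mathcal F$ is taken as already computed.

**Lemma B.3.** *Let $c_1=2^{-200}$. If $f$ is even or odd and $\deg f\le c_1n/\rho$, then there is $\hat f$ in $\mathcal F$ or $x\mathcal F$, respectively, with*
$$|\hat f-f|\le2^{-n}\|f\|\,w_\rho^{-n}.$$

*Proof.* Normalize $\|f\|=1$ and put $F=c_1n/\rho$, so that $2^{k_0}\le F\le2^{3L}$.

First let $f$ be even. Write $x=\sin\theta$ with $|\theta|\le\pi/2$, and put $\phi(\theta)=f(\sin\theta)$. Bernstein's inequality gives $|\phi^{(i)}|\le F^i$. The space $\mathcal F$ is spanned by the functions $\cos(\sqrt{\lambda_j}\,\theta)$, where $\lambda_0=0$ and $\lambda_j=4^j$ for $1\le j\le k_0$.

Define a linear functional on polynomials in $\lambda$ by $\Lambda(\lambda^i)=(-1)^i\phi^{(2i)}(0)$, and set
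$$\gamma_j=\Lambda\Big(\prod_{i\ne j}\frac{\lambda-\lambda_i}{\lambda_j-\lambda_i}\Big),\qquad \hat f(x)=\psi(\theta)=\sum_{j=0}^{k_0}\gamma_j\cos(\sqrt{\lambda_j}\,\theta).$$
By Lagrange interpolation and evenness, $\psi$ and $\phi$ have the same derivatives at $0$ through order $2k_0+1=n-1$.

For $j\ge1$ and $i\ne j$ we have $|\lambda_j-\lambda_i|\ge\frac34\lambda_j$ and $\lambda_i\le F^2$. Hence $|\gamma_j|\le(8F^2/(3\lambda_j))^{k_0}$, and
$$|\psi^{(n)}-\phi^{(n)}|\le\big(\tfrac43(\tfrac83)^{k_0}+1\big)F^n\le(2F)^n.$$
Taylor's theorem and $|\theta|\le\pi|x|/2$ now give $|\hat f-f|\le(9c_1|x|/\rho)^n$.

If $f=xh$ is odd, Markov's inequality gives $\|h\|\le\|f'\|\le F^2\le2^{192n}$. Take $\hat f=x\hat h$. Since $9c_12^{192}<1/2$, the claim follows in both cases. ∎

A *window of width $\rho$* is a polynomial $W$ with
$$0\le W\le w_\rho^{2n},\qquad W\ge1-2^{-n}\ \text{ on }|x|\le c_0\rho.$$
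The constant $c_0\in(0,1)$ is fixed by the next proof. For $f$ as in Lemma B.3, we have everywhere
$$|W\hat f-Wf|\le2^{-n}\|f\|.\tag{8}$$

**Lemma B.4.** *Let $B$ be a bump of width $\sigma$, not necessarily computed. Suppose we have computed $E$ with $|E|\le2w_\sigma^{2n}$ and $|E-B^n|\le2^{-n/2}$. Then $O(1)$ more products give a window of width $4\sigma$, which is even if $E$ is.*

*Proof.* For a small constant $\gamma>0$, put $k=\lceil\gamma n\rceil$ and
$$f=\sum_{i<k}\binom{n+i-1}{i}(1-B)^i,\qquad W^*=B^nf.$$
Then $W^*$ is the probability of fewer than $k$ failures in $n+k-1$ independent trials with success probability $B$. Using $\binom{2n}{k}\le(2e/\gamma)^k$, we get
$$0\le W^*\le1,\qquad1-W^*\le\big(2e(1-B)/\gamma\big)^k,\qquad\|f\|\le(2e/\gamma)^k.$$
Fix $\gamma$ so small that $\deg f\le c_1n/\sigma$ and $(2e/\gamma)^k\le2^{n/8}$. In particular $k\le n/8$.

Since $B$ is even and $B(0)=1$, Bernstein's inequality gives $1-B\le Cx^2/\sigma^2$. We can therefore fix $c_0$ so that $1-W^*\le2^{-k}$ on $|x|\le4c_0\sigma$.

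Compute $V=E\hat f$. By Lemma B.3,
$$|V-W^*|\le|E||\hat f-f|+|E-B^n||f|\le2^{-n/4},\qquad|V|\le4\cdot2^{n/8}w_\sigma^n.$$
The cubic $\mu(z)=3z^2-2z^3$ maps $[-\frac12,\frac32]$ into $[0,1]$. On that interval, $\mu(z)\le4z^2$ and $1-\mu(z)\le4(1-z)^2$. Apply it $r$ times to $V$, where $r$ is a constant with $2^r\ge2/\gamma$. The result $W$ takes values in $[0,1]$ and satisfies
$$W\le(4|V|)^{2^r}\le(4\sigma/|x|)^{2n}\quad(|x|\ge4\sigma),$$
$$1-W\le2^{(3-k)2^r}\le2^{-n}\quad(|x|\le4c_0\sigma).\qquad∎$$

### B.3 The shared recurrence

Put $C_1=24/c_1$. Fix $j_0\ge4$ so that $C_14^{-j}\le c_0/2$ and $4j2^{-j}\le1/8$ for all $j\ge j_0$.

**Lemma B.5.** *Suppose we have computed a window $W$ of width $\rho$ and polynomials $A,Y$ with*
$$\|Y\|\le1,\qquad0\le A\le1,\qquad A\le2^{-n}\ \text{ on }|x|\le2\rho.$$
*Let $j\ge j_0$ satisfy $4^j\le n$, and let $q(y)=\chi-y^2$ with $\chi\in\{0,1\}$. Then $2j+O(1)$ products compute both of the following:*

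1. *a window of width $C_14^{-j}\rho$;*
2. *polynomials $z_0,\dots,z_j$ with $\|z_i\|\le1$, such that $|z_i-q^{\circ i}(Y)|\le2^{-3n/4}$ wherever $A\ge1-2^{-n}$.*

*If $W,A,Y$ are even, so is everything computed.*

*Proof.* Put $n_0=n/4^j$, $n_1=n/2^j$ and $\sigma=(6/c_1)4^{-j}\rho$. Choose an odd integer $d\in[1/\sigma,3/\sigma]$. Then $b=(T_d(x)/(dx))^2$ is a bump of width $\sigma$, and $f=b^{n_0}$ has degree at most $6n_0/\sigma=c_1n/\rho$. Compute
$$z_0=\frac{W\hat f+AY}{1+2^{1-n}},\qquad z_{i+1}=\chi A-z_i^2,\qquad E_1=-Wz_j,\qquad E=E_1^{2^j}.$$
This takes $2j+3$ products.

*Step 1: The recurrence follows two orbits.*

We have $W+A\le1+2^{-n}$ everywhere. By (8), $\|z_0\|\le1$, and hence $\|z_i\|\le1$ for all $i$.

Where $A\ge1-2^{-n}$, we have $|z_0-Y|\le C2^{-n}$. Each step at most doubles the distance to the orbit of $Y$ under $q$ and adds at most $2^{-n}$. Since $2^j\le\sqrt n$, claim 2 follows.

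On $|x|\le2\rho$, compare instead with the orbit of $Wf$ under $y\mapsto-y^2$. The same argument gives
$$|z_j+W^{2^j}b^{n_1}|\le2^{-3n/4}\qquad(|x|\le2\rho).\tag{9}$$

*Step 2: $|E|\le2w_\sigma^{2n}$.*

Since $\sigma/(2\rho)\ge4^{-j}$, we have $(\sigma/(2\rho))^{2n_1}\ge2^{-n/8}$. So (9) gives $|E_1|\le(1+2^{-n/2})w_\sigma^{2n_1}$ on $|x|\le2\rho$. On $|x|\ge2\rho$,
$$|E_1|\le W\le2^{-2n}(2\rho/|x|)^{2n_1}\le w_\sigma^{2n_1}.$$
Raising these bounds to the power $2^j$ proves the claim.

*Step 3: $|E-b^n|\le2^{-n/2}$.*

On $|x|\le c_0\rho$, equation (9) and $W\ge1-2^{-n}$ give $|E_1-b^{n_1}|\le2\cdot2^{-3n/4}$. Taking the power multiplies this error by at most $2^j$. On $|x|\ge c_0\rho\ge2\sigma$, both $|E|$ and $b^n$ are at most $2^{1-2n}$.

Lemma B.4 now gives a window of width $4\sigma=C_14^{-j}\rho$. ∎

The next lemma joins an approximation outside a window to a local one inside it. Put $C_3=C_2/c_1$.

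**Lemma B.6.** *Let $W$ be a computed window of width $\rho$, let $\Omega=\{|x|\ge c_0\rho\}$, and let $1\le\nu\le n/16$. Suppose $S^*$ has accuracy $a\ge1/\log L$ on $\Omega$, and we have computed $\tilde S$ with*
$$\|\tilde S\|\le2^{n/4},\qquad|\tilde S-S^*|\le4^{-\nu}/L\ \text{ on }\Omega.\tag{10}$$
*Then $O(1)$ products give a polynomial $S'$ with accuracy $\frac12\min(a,\nu)$ on $|x|\ge C_3\nu\rho/n$. It is odd if $W$ is even and $\tilde S$ is odd.*

*Proof.* By (F2), some odd $g$ of degree at most $c_1n/\rho$ has accuracy $\nu$ on $|x|\ge C_3\nu\rho/n$. Put $\delta=2\cdot4^{-\nu}/L$ and
$$S'=\frac{(1-W)\tilde S+W\hat g}{1+\delta},\qquad S^\circ=(1-W)S^*+Wg.$$
Off $\Omega$ we have $1-W\le2^{-n}$. Together with (8) and (10), this shows that the numerator of $S'$ is within $\delta$ of $S^\circ$ everywhere. Since $\|S^\circ\|\le1$, we get $\|S'\|\le1$ and $\|S'-S^\circ\|\le2\delta$.

Let $a'=\min(a,\nu)$ and $|x|\ge C_3\nu\rho/n$. If $x\in\Omega$, then $S^\circ(x)$ is a convex combination of two values of accuracy $a'$. Otherwise it is within $2^{1-n}\le\delta$ of $g(x)$. In both cases
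$$\operatorname{sign}(x)S'(x)\ge\sqrt{1-2^{-a'}}-3\delta>0.$$
Therefore $1-S'^2\le2^{-a'}+6\delta\le2^{-a'}(1+12/L)\le2^{-a'/2}$, where the last step uses $a'\ge1/\log L$. ∎

A *state of width $\rho$ and accuracy $a$* is a computed pair $(W,S)$, where $W$ is a window of width $\rho$ and $S$ has accuracy $a$ on $|x|\ge c_0\rho$. We call the following operation a *round*.

**Lemma B.7.** *There are constants $c_2,c_3$ with the following property. Take a state of width $\rho$ and accuracy $a\ge1/\log L$, and an integer $j\ge j_0$ with $\nu:=c_2n4^{-j}\ge1$. Then $2j+O(1)$ products give a state of width $c_34^{-j}\rho$ and accuracy $\frac12\min(\Gamma a,\nu)$, in each of two cases:*

1. *$\Gamma=2^{j/2-2}$, provided that $a\ge2$;*
2. *$\Gamma=j+1$. In this case, if $W$ is even and $S$ is odd, the round is a parity circuit and preserves these parities.*

*Proof.* Apply Lemma B.5 twice with parameter $j_0$ and $A=Y=0$. At constant cost, this gives windows $W_1,W_2$ of widths $\rho_1\le c_0\rho/2$ and $\rho_2\le c_0\rho_1/2$.

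Put $A=1-W_1$. Then $A\le2^{-n}$ on $|x|\le2\rho_2$, and $A\ge1-2^{-n}$ on $\Omega=\{|x|\ge c_0\rho\}$. Apply Lemma B.5 to $W_2$ with this $A$ and parameter $j$, choosing $Y$ and $\chi$ as below. The new window has width $\rho'=c_34^{-j}\rho$, where $c_3=C_1^3\,16^{-j_0}$.

Set $c_2=\min(1,c_0c_3/C_3)$. Then $4^j\le n$, $\nu\le n/16$ and $C_3\nu\rho/n\le c_0\rho'$. By Lemma B.6, applied with the original window $W$, it remains to find $S^*$ of accuracy $\Gamma a$ on $\Omega$ and to compute $\tilde S$ satisfying (10).

*Case 1.* Take $\chi=1$, $Y=(1+S)/2$ and $i=\lfloor j/2\rfloor$. Put
$$S^*=2q^{\circ2i}(Y)-1,\qquad\tilde S=2z_{2i}-1.$$
Then (10) follows from Lemma B.5. The map $q$ preserves $[0,1]$, and there $q(q(y))\le4y^2$ and $1-q(q(y))\le4(1-y)^2$. On $\Omega$, the distance $e$ from $Y$ to $(1+\operatorname{sign}x)/2$ satisfies $4e\le2^{1-a}$. Every two steps replace $4e$ by at most its square. Hence $S^*$ has accuracy $(a-1)2^i\ge2^{j/2-2}a$.

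*Case 2.* Take $S^*=P_j(S)$, which has accuracy $(j+1)a$ by (F1). Let $\chi=0$, $u=1-S^2$ and $Y=1-\lambda u$, with $\lambda\in(0,1)$ to be chosen. Then $q^{\circ i}(Y)=s_iY^{2^i}$, where $s_0=1$ and $s_i=-1$ for $i\ge1$.

Choose $\gamma_0,\dots,\gamma_j$ so that $\sum_i\gamma_i(1-\lambda u)^{2^i}$ agrees with $h_j(u)$ through order $u^j$. This is a linear system with the matrix $\big(\binom{2^i}{r}\big)_{0\le r,i\le j}$ and right-hand sides of modulus at most $\lambda^{-j}$. The matrix is invertible by polynomial interpolation, and its entries are integers of size at most $2^{j^2}$. Cramer's rule gives $\sum_i|\gamma_i|\le2^{Cj^3}\lambda^{-j}$.

On $0\le u\le1$, each Taylor remainder is at most $2^{j(j+1)}\lambda^{j+1}$. So, for a constant $C_4$,
$$\Big|\sum_i\gamma_iY^{2^i}-h_j(u)\Big|\le2^{C_4j^3}\lambda.$$
Take $\lambda=2^{-C_4j^3}4^{-\nu}/(2L)$. Since $j\le\log L$ and $2j\nu\le n/8$,
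$$\sum_i|\gamma_i|\le2^{2j\nu+O(\log^4L)}\le2^{n/4}.$$
Put $\tilde S=S\sum_i\gamma_is_iz_i$. Its norm is at most $2^{n/4}$. On $\Omega$, its distance from $S^*$ is at most $4^{-\nu}/(2L)+2^{-n/2}$. This proves (10). ∎

### B.4 Counting the products

*Proof of Theorem 3.1.* We choose the integer $K$ at the end.

*Step 1: The initial state.*

Apply Lemma B.2, square the bump $\log n$ times, and apply Lemma B.4. This gives an even window of width $\rho_0=C2^{-K}$. On $|x|\ge c_0\rho_0$ we have $S^2\ge1/\log L$, so we have a state of accuracy $1/\log L$. It costs $\log(n/\rho_0)+O(1)$ products.

A round costs $2j+O(1)$ products and increases $\log(n/\rho)$ by $2j+O(1)$. So if $J$ rounds end at width $\rho$, the total cost is
$$\log(n/\rho)+O(1+J).\tag{11}$$

*Step 2: Rounds for parity circuits.*

Use Case 2 of Lemma B.7 with $j=\lceil\sqrt{\log L}\rceil$, so that $\nu=L2^{-O(\sqrt{\log L})}$. Each round multiplies the accuracy by $(j+1)/2$ until it reaches $\nu/2$. We therefore reach accuracy $N'=\min(N,\nu/2)$ in $J=O(1+\log N/\log\log L)$ rounds. If $N'<N$, then $N\ge\sqrt L$ and $\log(N/N')=O(\sqrt{\log L})$. In either case,
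$$J+\log(N/N')=O\Big(1+\frac{\log N}{\log\log L}\Big).\tag{12}$$

*Step 3: Rounds for general circuits.*

Three rounds of the kind used in Step 2 give accuracy $a=2$. From then on, put $t=\log(n/a)$, and let $t_0\ge4j_0$ be a large constant. While $t>\max(t_0,\log(n/N))$, apply Case 1 with $j=\lfloor t/4\rfloor$. This is allowed because $4^j\le\sqrt n\le c_2n$. The new accuracy is at least
$$a\min\big(2^{t/8-4},\,c_22^{t/2-1}\big)\ge a2^{t/10}.$$
We may thus replace $t$ by $0.9t$. The process stops with accuracy at least $N'=\min(N,2^{-t_0}n)\ge cN$. Initially $t\le\log L$, and the stopping threshold is at least $c\log(2L/N)$. Hence
$$J+\log(N/N')=O\Big(1+\log\frac{\log(2L)}{\log(2L/N)}\Big).\tag{13}$$

*Step 4: Conclusion.*

In both cases $1\le N'\le n/16$. Apply Lemma B.6 to the final state with $\tilde S=S^*=S$ and $\nu=N'$. This gives accuracy $N'/2$ on $|x|\ge C_3N'\rho/n$.

The schedule of rounds does not depend on $K$. Neither does the ratio $\rho_0/\rho$, which is $2^{O(\log^{3/2}L)}$. Choose the least integer $K$ for which $C_3N'\rho/n\le\ell$. Then $K=L+o(L)$, so Lemma B.2 applies and every width used lies in $[2^{-2L},2^{-L/2}]$. By minimality, $n/\rho<2C_3N'/\ell$. So (11) is at most $L+\log N'+O(1+J)$.

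Finally, apply $P_1$ a total of $\lceil\log(2N/N')\rceil$ times. By (F1), the result has accuracy $N$ on $|x|\ge\ell$. The total number of products is at most
$$L+\log N+O\big(1+J+\log(N/N')\big).$$
Substituting (13) gives (3), and substituting (12) gives (4). ∎

## C Proof of Corollary 3.3

If $N\le L^{1-\eta}$, then $\log(2L/N)\ge\eta\log(2L)$. The remainder in (3) is then at most $C(1+\log(1/\eta))$, which proves part 1.

For part 2, let $\log C_\eta$ be this bound on the remainder, and apply (3) with $N=\ell2^m/C_\eta$. This gives the upper bound on $\varepsilon_m(\ell)$. The lower bound is (2) with $D=2^m$.

For part 3, use the circuits of Section B.4 with $N=\min(A,1)L$. If $A>1$, append $\lceil\log A\rceil$ steps of $P_1$, which raise the accuracy to $AL$ by (F1). The matching lower bounds again follow from (2). ∎
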